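# A Short Proof That the Average Reward of a Linear PSR Is Rational in the Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Grinberg & Precup (2013) that the stationary state and the average reward of a linear predictive state representation (PSR) are rational functions of the parameters of a finite-state policy. We give a short, self-contained proof. The stationary state is read off from the characteristic polynomial of one matrix, and an extreme-point argument shows that the same formula serves all policies with the same support. The proof uses neither perturbation theory nor the ergodic theory of stationary processes. Ergodicity is needed only to make the limiting reward nonrandom. For an $n$-dimensional PSR and policies with $k$ states, the average reward has degree at most $2kn-1$. Two examples settle how the original statement has to be read.

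## 1. Introduction

Policy search under partial observability depends on how the long-run reward varies with the policy. In a finite partially observable Markov decision process (POMDP), a finite-state policy induces a finite Markov chain, so the question is answered by the perturbation theory of Schweitzer (1968). Linear PSRs (Littman et al., 2001) can be much smaller than POMDPs. However, their matrices may have negative entries, so results on finite chains do not apply directly.

Grinberg & Precup (2013) showed that, under an ergodicity hypothesis, the stationary state of a linear PSR is nevertheless rational in the policy (their Theorem 3). They deduced that the average reward is rational (their Theorem 4), with degree $O(kn)$ (their Corollary 5). Their argument starts from the spectral theory of Faigle & Schönhuth (2007) and extends the fundamental matrix and Schweitzer's formula to signed matrices. It then constructs a basis in which the evolution matrix has the required form and depends rationally on the policy. Our comparisons refer to this outline in their main text; we have not consulted their supplement.

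Two other results are close. Müller & Montúfar (2022) obtain rationality from Cramer's rule for discounted POMDPs with memoryless policies, where discounting makes the relevant matrix invertible. Without discounting, one has to control the multiplicity of the eigenvalue $1$. Schönhuth & Jaeger (2009) relate this multiplicity to ergodicity, but they work in the minimal representation of a single process, and that representation changes with the policy.

Our observation is that the eigenvalue $1$ need not be simple. It suffices that its multiplicity stay constant as the policy varies, and this follows from convexity. In Section 3, we use this to compute the stationary state in fixed coordinates. In Section 4, we obtain the average reward, including its almost sure convergence. Beyond linear algebra, we use only Minkowski's theorem on extreme points and two textbook facts about bounded martingales.

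Two points of the original statement need care: the meaning of ergodicity when policies have different supports, and a conditioning in the reward formula. Section 4.2 shows that the most literal reading of each is false, and we prove the correct forms. Complete proofs are in the appendix.

## 2. Background and notation

The action set $\mathcal A$ and observation set $\mathcal O$ are finite. At each time $t\ge1$, the agent takes an action $A_t$ and receives an observation $O_t$ and a reward $R_t$ from a bounded set.

A *policy of size $k$* has an internal state $I_t\in\{1,\dots,k\}$, with $I_0$ drawn from a fixed distribution $\nu$. In state $i$, it takes action $a$ with probability $\theta_a(i)$. After observing $o$, it moves to state $j$ with probability $\theta(j\mid i,a,o)$. These probabilities form the *direct parametrization* $\theta$. The *support* of $\theta$ is the set of its nonzero coordinates, and $\theta$ is *strictly stochastic* if its support is full. Throughout, $\Theta$ is an arbitrary set of policies of size $k$.

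A policy induces a law $\mathrm P_\theta$ on sequences of action-observation-reward triples. This law is *ergodic* if every shift-invariant event has probability $0$ or $1$.

A function is *rational of degree at most $D$* on a set of policies if it equals there a ratio of polynomials of degree at most $D$, with a denominator that vanishes nowhere on the set.

### 2.1. Predictive State Representations

For a possible action-observation history $h$, the state $p(h)\in[0,1]^n$ of a linear PSR lists the conditional probabilities of $n$ core tests. The conditional probability of every test is a linear function of $p(h)$. We write $p_0$ for the initial state.

The empty test gives a vector $m_*$ with $m_*^\top p(h)=1$ for all $h$. The tests consisting of $ao$ followed by a core test give a matrix $M_{ao}$ with

$$M_{ao}^\top\,p(h)=\mathrm P(o\mid h,a)\,p(hao),\tag{1}$$

where the right side is zero if $\mathrm P(o\mid h,a)=0$. We put $M_a=\sum_oM_{ao}$.

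## 3. The stationary distribution of a PSR

We combine the policy and the system by the usual product construction (cf. Wiewiora, 2007). Let $H_t$ be the action-observation history at time $t$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. The *joint state* is

$$X_t=e_{I_t}\otimes p(H_t)\in[0,1]^{kn},\qquad x_0=\mathbb E X_0=\nu\otimes p_0 .$$

Put $w_\theta(i,a,o,j)=\theta_a(i)\,\theta(j\mid i,a,o)$, and define the *evolution matrix*

$$E_\theta=\sum_{i,a,o,j}w_\theta(i,a,o,j)\;e_je_i^\top\otimes M_{ao}^\top .$$

Its entries have degree at most $2$ in $\theta$. By (1),

$$E_\theta\big(e_i\otimes p(h)\big)=\sum_{a,o,j}w_\theta(i,a,o,j)\,\mathrm P(o\mid h,a)\;e_j\otimes p(hao).\tag{2}$$

The coefficients on the right are the probabilities of the possible next steps. Hence, with $\mathcal F_t=\sigma(H_t,I_0,\dots,I_t)$,

$$\mathbb E[X_{t+1}\mid\mathcal F_t]=E_\theta X_t.\tag{3}$$

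The *stationary state* is the long-run mean of the joint state,

$$\rho_\theta=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb EX_t=\lim_{T\to\infty}\frac1T\sum_{t<T}E_\theta^t\,x_0 .$$

Probabilities of future action-observation strings are linear in $X_t$, so $\rho_\theta$ represents the stationary mean of the action-observation process. Write its blocks as $\rho_\theta^1,\dots,\rho_\theta^k\in\mathbb R^n$. The stationary state of the system alone is $\sum_i\rho_\theta^i$.

Fix a set $\mathcal X$ of joint states that contains the possible values of $X_0$ and that no policy in $\Theta$ can leave. The set of all joint states always qualifies. Let $K$ be the closed convex hull of $\mathcal X$, and let $V$ be its linear span. Neither depends on $\theta$. The set $K$ is compact, and (2) gives $E_\theta K\subseteq K$. Also $0\notin K$, since $(\mathbf 1\otimes m_*)^\top x=1$ on $K$. From now on, we regard $E_\theta$ as a map on $V$.

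For a linear map $E$ on $V$, write $d(E)=\dim\ker(I-E)$.

**Lemma 1.** *Let $E$ be a linear map on $V$ with $EK\subseteq K$.*

1. *We have $V=\ker(I-E)\oplus\operatorname{im}(I-E)$, and $\frac1T\sum_{t<T}E^t$ converges to the projection $\Pi$ onto the first summand along the second. Moreover, $\Pi E=E\Pi=\Pi$ and $\Pi K\subseteq K$.*
2. *We have $\det(zI-E)=(z-1)^{d(E)}q(z)$ for a polynomial $q$ with $q(1)\ne0$, and $\Pi=q(E)/q(1)$.*

This lemma is classical. The first part is the finite-dimensional mean ergodic theorem, used in this setting by Faigle & Schönhuth (2007). Formulas like the second are familiar for stochastic matrices (Gantmacher, 1959, Ch. XIII). We prove both parts for completeness.

The formula for $\Pi$ is rational in $E$ as long as $d(E)$ does not change. The next result controls $d(E)$.

**Theorem 2.** *Let $E'$ and $F$ be linear maps on $V$ that send $K$ into $K$. If $E=cE'+(1-c)F$ with $0<c<1$, then $d(E)\le d(E')$.*

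For Markov chains, this says that adding transitions cannot increase the number of recurrent classes. A PSR need not have a finite transition graph, so we use the extreme points of $\Pi K$ in place of recurrent classes. The idea is adapted from the case of commuting maps, where a fixed point of a strict convex combination is fixed by each map; see the Brunel–Falkowitz lemma in Krengel (1985, §2.1), and Anzai & Ishikawa (1977). Our maps need not commute, and we compare only dimensions.

If two policies have the same support, Theorem 2 applies to their evolution matrices in both directions. This yields the first main result.

**Theorem 3.** *For every $\theta\in\Theta$, the stationary state exists and equals*

$$\rho_\theta=\frac{q_\theta(E_\theta)\,x_0}{q_\theta(1)},\qquad q_\theta(z)=\frac{\det(zI-E_\theta)}{(z-1)^{d(E_\theta)}}.\tag{4}$$

*It is rational of degree at most $2kn-2$, with a common denominator for all coordinates, on every subset of $\Theta$ where $d(E_\theta)$ is constant. Such subsets include:*

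*(a) any set of policies with the same support, in particular the strictly stochastic policies;*

*(b) the set of policies, of any supports, whose stationary state is the same from every initial joint state in $\mathcal X$.*

Grinberg & Precup assume that every policy in $\Theta$ induces an ergodic process. They explain this condition as the initial state having no effect on long-run behavior, and as irreducibility in the case of Markov chains. That is case (b). Case (a) shows that for strictly stochastic policies no hypothesis is needed.

One could instead take ergodicity to mean only the zero-one law from the given initial state, and let $\Theta$ mix supports. Theorem 3 then gives at most $kn$ rational pieces, one for each value of $d(E_\theta)$. Example 1 shows that a single piece does not always suffice.

## 4. Predictive-state reward processes

We use the reward model of Grinberg & Precup (2013).

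**Definition 1.** *A linear predictive-state reward process (PRP) of dimension $n$ has an action-observation part given by an $n$-dimensional linear PSR, and vectors $r_a\in\mathbb R^n$ such that*

$$\mathbb E[R_t\mid H_t,R_1,\dots,R_{t-1}]=r_{A_t}^\top\,p(H_t).$$

Let $\rho_\theta^{Pol}=(m_*^\top\rho_\theta^i)_{i\le k}$ be the stationary distribution of the policy state. The stationary probability of action $a$ is then $\theta_a^\top\rho_\theta^{Pol}$. The stationary state of the system after action $a$, given that the policy chose $a$, is

$$\rho_\theta^{PRP}(a)=\frac{M_a^\top\sum_i\theta_a(i)\,\rho_\theta^i}{\theta_a^\top\rho_\theta^{Pol}}.\tag{5}$$

Actions of stationary probability zero are omitted from the next sum.

**Theorem 4.** *In a linear PRP, under every policy $\theta\in\Theta$, the averages $\frac1T\sum_{t=1}^TR_t$ converge almost surely. Their limit has expectation*

$$J(\theta)=\sum_{a}r_a^\top\rho_\theta^{PRP}(a)\cdot\theta_a^\top\rho_\theta^{Pol}.\tag{6}$$

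*If $\mathrm P_\theta$ is ergodic, the limit equals $J(\theta)$ almost surely. The function $J$ is rational on each of the sets in Theorem 3.*

The proof rests on the fact that the projection $\Pi$ turns the joint state into a bounded martingale. It also shows that $J(\theta)=g_\theta^\top\rho_\theta$ with $g_\theta$ linear in $\theta$, which bounds the degree.

**Corollary 5.** *On each of these sets, $J$ has degree at most $2kn-1$. If the system is also a POMDP with $m$ hidden states, the same analysis of that representation gives the bound $2km-1$.*

### 4.1. Policies on the boundary

A particular long-run quantity may be independent of the initial state even when the whole stationary state is not. The following supplement covers this case. It is not needed for the results above.

**Proposition 6.** *Let the vector $f_\theta$ depend continuously on $\theta$. Then $f_\theta^\top\rho_\theta$ is continuous on $\Theta$ at every policy where its value is the same from every initial joint state in $\mathcal X$.*

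Take $\Theta$ to be the set of all policies of size $k$. The rational formula for strictly stochastic policies then extends by continuity to every such boundary policy. This applies to the average reward, to the stationary state of the system alone, and to the stationary probability of any action-observation string.

### 4.2. Linear PRP examples

In both examples, the system holds a bit $s$, initially $0$. The observation and the reward both equal the new value of $s$, and action $0$ leaves $s$ unchanged. Each system is a linear PRP of dimension $2$, whose state is the indicator vector of $s$.

**Example 1: the zero-one law alone does not give one formula across supports.** Let action $1$ set $s=1$, and let a one-state policy choose it with probability $\alpha\in[0,1]$. For $\alpha=0$, the process is deterministic. For $\alpha>0$, it almost surely agrees from some time on with the i.i.d. sequence $(A_t,1,1)$. Thus invariant events are trivial for every $\alpha$. However, $J(0)=0$ and $J(\alpha)=1$ for $\alpha>0$, so $J$ is not rational on $[0,1]$.

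**Example 2: the conditioning in (5) is necessary.** The original wording can be read as defining $\rho_\theta^{PRP}(a)=M_a^\top\sum_i\rho_\theta^i$. This agrees with (5) when $\rho_\theta$ is a tensor product, for instance when $k=1$. In general, it makes (6) false.

Let action $1$ flip $s$. Consider the two-state policy that stores $s$ and, with probability $3/4$, takes the action that makes the next bit $1$. The successive bits are i.i.d., so the process is ergodic and the average reward is $3/4$. Action $1$ has stationary probability $3/8$. The unconditioned reading would give

$$\tfrac58\cdot\tfrac34+\tfrac38\cdot\tfrac14=\tfrac9{16}\ne\tfrac34 .$$

## 5. Conclusion and future work

Rationality follows from two properties of the evolution matrix: it is polynomial in the policy, and it preserves a compact convex set that does not depend on the policy. Working with that set removes the need for a fundamental matrix, a perturbation formula and a special basis. It also extends the result to non-ergodic systems. A natural next question is whether the finer degree bounds of Müller & Montúfar (2022), which depend on how informative the observations are, have an analogue for PSRs.

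## Appendix: Proofs

We use three standard facts (Rockafellar, 1970; Williams, 1991).

- **(F1)** A compact convex set in finite dimension is the convex hull of its extreme points (Minkowski).
- **(F2)** A uniformly bounded martingale converges almost surely, and its limit has the same mean (Doob).
- **(F3)** If $(Y_t)$ is uniformly bounded and adapted to a filtration $(\mathcal G_t)$, then $\frac1T\sum_{t<T}\big(Y_{t+1}-\mathbb E[Y_{t+1}\mid\mathcal G_t]\big)\to0$ almost surely (the strong law for martingale differences).

**Proof of Lemma 1.** Put $U=\ker(I-E)$, $W=\operatorname{im}(I-E)$ and $S_T=\frac1T\sum_{t<T}E^t$. The powers of $E$ are bounded, because they preserve the bounded spanning set $K$. Hence

$$S_T(I-E)=(I-E^T)/T\to0 .$$

So $S_T$ tends to zero on $W$, while it is the identity on $U$. Therefore $U\cap W=0$, rank-nullity gives $V=U\oplus W$, and $S_T\to\Pi$. The definition of $\Pi$ gives $\Pi(I-E)=(I-E)\Pi=0$. Since $K$ is closed and convex, $\Pi K\subseteq K$.

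Both summands are invariant under $E$. Let $q$ be the characteristic polynomial of $E|_W$, so that $\det(zI-E)=(z-1)^{d(E)}q(z)$. Since $U\cap W=0$, we have $q(1)\ne0$. The map $q(E)$ is multiplication by $q(1)$ on $U$, and it vanishes on $W$ by the Cayley–Hamilton theorem. Thus $q(E)=q(1)\Pi$. ∎

**Proof of Theorem 2.** Let $\Pi$ and $\Pi'$ be the projections of Lemma 1 for $E$ and $E'$. Let $x$ be an extreme point of the compact convex set $\Pi K$. If $y\in K$ and $\Pi y=x$, then

$$x=\Pi Ey=c\,\Pi E'y+(1-c)\,\Pi Fy .$$

Both $\Pi E'y$ and $\Pi Fy$ lie in $\Pi K$, so extremality gives $\Pi E'y=x$. Starting from $y=x$, induction yields $\Pi(E')^tx=x$ for all $t$. Averaging over $t$ gives $\Pi\Pi'x=x$.

By (F1), these extreme points span $\Pi V$. Hence $\Pi V\subseteq\Pi\Pi'V$, and

$$d(E)=\operatorname{rank}\Pi\le\operatorname{rank}\Pi'=d(E').\qquad∎$$

**Proof of Theorem 3.** Lemma 1 gives existence and (4). Let $N=\dim V\le kn$. Since $\Pi K\subseteq K$ and $0\notin K$, we always have $d(E_\theta)\ge1$.

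In a fixed basis of $V$, the entries of $E_\theta$ have degree at most $2$ in $\theta$. So the coefficient of $z^{N-j}$ in $\det(zI-E_\theta)$ has degree at most $2j$. Consider a set on which $d(E_\theta)=d$. Long division by the fixed monic polynomial $(z-1)^d$ shows that the coefficient of $z^{N-d-j}$ in $q_\theta$ is a polynomial in $\theta$ of degree at most $2j$. The numerator and denominator of $\rho_\theta$ in (4) therefore have degree at most $2(N-d)\le2kn-2$. The denominator is nonzero by Lemma 1.

(a) Let $\theta$ and $\theta'$ have the same support. Choose $c\in(0,1)$ with $w_\theta\ge c\,w_{\theta'}$, and put $F=(E_\theta-cE_{\theta'})/(1-c)$. Then (2) holds for $F$, with $(w_\theta-cw_{\theta'})/(1-c)$ in place of $w_\theta$. The resulting coefficients are nonnegative, sum to $1$, and are positive only on steps possible under $\theta$. So $F\mathcal X\subseteq K$, and hence $FK\subseteq K$. Theorem 2 gives $d(E_\theta)\le d(E_{\theta'})$, and symmetry gives equality.

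(b) For such a policy, $\Pi$ maps the spanning set $\mathcal X$ to a single point. Hence $d(E_\theta)=1$. ∎

**Proof of Theorem 4.** Fix $\theta$, let $E=E_\theta$, and let $\Pi$ be its projection. For random sequences, write $Y_t\approx Y_t'$ if $\frac1T\sum_{t<T}(Y_t-Y'_t)\to0$ almost surely.

We first show that $\bar X_T=\frac1T\sum_{t<T}X_t$ converges. Telescoping gives $X_t\approx X_{t+1}$, while (3) and (F3) give $X_{t+1}\approx EX_t$. So, almost surely,

$$(I-E)(\bar X_T-\Pi\bar X_T)=(I-E)\bar X_T\to0 .$$

The vector $\bar X_T-\Pi\bar X_T$ lies in $\operatorname{im}(I-E)$, where $I-E$ is invertible by Lemma 1. It therefore tends to zero. By (3) and $\Pi E=\Pi$, the sequence $\Pi X_t$ is a bounded martingale. By (F2), it converges almost surely to some $Z$ with $\mathbb EZ=\Pi x_0=\rho_\theta$. Hence $\bar X_T\to Z$ almost surely.

Now put $g_\theta=\sum_a\theta_a\otimes M_ar_a$. By (1),

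$$\mathbb E\big[r_{A_{t+1}}^\top p(H_{t+1})\mid\mathcal F_t\big]=\sum_a\theta_a(I_t)\,r_a^\top M_a^\top p(H_t)=g_\theta^\top X_t .$$

Apply (F3) first with the filtration $\sigma(H_{t+1},R_1,\dots,R_t)$, using Definition 1, and then with $\mathcal F_t$. This gives

$$R_{t+1}\approx r_{A_{t+1}}^\top p(H_{t+1})\approx g_\theta^\top X_t .$$

So the average reward converges almost surely to $g_\theta^\top Z$, whose mean is

$$g_\theta^\top\rho_\theta=\sum_ar_a^\top M_a^\top\sum_i\theta_a(i)\,\rho_\theta^i .$$

By (5), this is (6). Actions with $\theta_a^\top\rho_\theta^{Pol}=0$ contribute nothing, because the blocks of every $x\in K$ satisfy $0\le x^i\le(m_*^\top x^i)\mathbf 1$ entrywise. Rationality of $J$ follows from Theorem 3.

Finally, $\limsup_T\frac1T\sum_{t=1}^TR_t$ is a shift-invariant function of the trajectory. If $\mathrm P_\theta$ is ergodic, it is almost surely constant, and so equals its mean $J(\theta)$. ∎

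**Proof of Corollary 5.** We have $J(\theta)=g_\theta^\top\rho_\theta$ with $g_\theta$ linear in $\theta$, so Theorem 3 gives the bound $2kn-1$. In a POMDP, the belief vectors lie in $[0,1]^m$, sum to $1$ and satisfy (1). The expected reward of each action is linear in the belief. The same computation therefore applies with $m$ in place of $n$. ∎

**Proof of Proposition 6.** Let $\theta$ be such a policy, with projection $\Pi$. By hypothesis, $f_\theta^\top\Pi x$ is constant on $\mathcal X$, and hence on $K$. Its value is $f_\theta^\top\Pi x_0=f_\theta^\top\rho_\theta$.

Let $\theta'\to\theta$ in $\Theta$. Since $E_{\theta'}\rho_{\theta'}=\rho_{\theta'}\in K$, every limit point $y$ of $\rho_{\theta'}$ lies in $K$ and is fixed by $E_\theta$. Thus $f_\theta^\top y=f_\theta^\top\Pi y=f_\theta^\top\rho_\theta$. Compactness of $K$ now gives $f_{\theta'}^\top\rho_{\theta'}\to f_\theta^\top\rho_\theta$. ∎
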